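\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[headings]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Y}{\mathcal Y}
\newcommand{\step}[1]{\smallbreak\noindent\emph{#1}}

\title[Extremality with irrational breakpoints]{A Finite Test for Extremality in the Infinite Group Problem with Irrational Breakpoints of Rank Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Basu, Hildebrand and K\"oppe proved that, in the one-row Gomory--Johnson problem, extremality of a continuous piecewise linear function with rational breakpoints is decided on a finite grid. We prove a finite grid theorem for all such functions with breakpoints in $\Q+\Q\alpha$, where $\alpha$ is an arbitrary irrational number. If $\alpha$ is badly approximable, the theorem extends to all discontinuous piecewise linear functions, once an explicit finite family of microperiodic perturbations is added to the test. We deduce that extremality is decidable, in pseudo-polynomial time, for every piecewise linear function with data in a real quadratic field.
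\end{abstract}

\maketitle

\section{Introduction}

A cut-generating function turns a row of a simplex tableau into a cutting plane, one coefficient at a time. In the model of Gomory and Johnson \cite{GJ}, the strongest of these functions are the extreme ones. Recognizing them is an infinite-dimensional problem, even for piecewise linear functions. When the breakpoints are rational, it reduces to finite-dimensional linear algebra. This paper gives such a reduction for the first irrational case, in which the breakpoints span a vector space of dimension two over $\Q$.

\subsection{The infinite group problem and its finite restrictions}
Fix $f\in\R\setminus\Z$. The problem $R_f(\R,\Z)$ concerns the finitely supported functions $y\colon\R\to\Z_+$ with $\sum_r r\,y(r)\in f+\Z$. A function $\pi\ge0$ is \emph{valid} if $\sum_r\pi(r)y(r)\ge1$ for all such $y$, and $P(\pi)$ is the set of those $y$ for which equality holds. By \cite{GJ}, the pointwise \emph{minimal} valid functions are the nonnegative, subadditive, $\Z$-periodic functions that satisfy $\pi(0)=0$ and the \emph{symmetry condition} $\pi(x)+\pi(f-x)=1$.

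A function $\phi$ is an \emph{effective perturbation} of a minimal function $\pi$ if $\pi\pm\epsilon\phi$ are minimal for some $\epsilon>0$. The function $\pi$ is \emph{extreme} if its only effective perturbation is $0$. It is a \emph{facet} if $P(\pi)\subseteq P(\pi')$ implies $\pi'=\pi$ for all valid $\pi'$, and a \emph{weak facet} if this inclusion implies $P(\pi')=P(\pi)$. A \emph{piecewise linear} function is affine on each open interval between consecutive points of a locally finite set of breakpoints; it may be discontinuous.

Our starting point is the following theorem of Basu, Hildebrand and K\"oppe.

\begin{theorem}[{\cite[Theorem 8.6]{BHK}}]\label{thm:bhk}
Suppose $\pi$ is minimal, continuous and piecewise linear, and $\frac1q\Z$ contains $f$ and all breakpoints. For every integer $m\ge3$, the function $\pi$ is a facet if and only if it is extreme, if and only if its restriction to $\frac1{mq}\Z$ is extreme for the finite group problem $R_f(\frac1{mq}\Z,\Z)$.
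\end{theorem}

By \cite[Theorem 3.13, Lemma 3.14, Theorem 8.1]{BHK}, the last condition says that no nonzero effective perturbation is continuous and piecewise linear with breakpoints in $\frac1{mq}\Z$. Thus a single finite grid, which depends only on $q$, carries a certificate for every non-extreme function. Correspondingly, extremality can be tested in time polynomial in $q$, and this holds for discontinuous functions as well \cite{BHK1}, \cite[Theorem 7.1]{BHK}.

\subsection{Approaches to irrational breakpoints}
No finite group contains an irrational breakpoint. Moreover, extremality can depend on the $\Q$-linear independence of parameters, as in the family \texttt{bhk\_irrational} \cite[section 5]{BHK1}, and it is not preserved by uniform limits \cite[Proposition 6.2]{BHK}. The survey \cite[section 7.2]{BHK} describes a procedure that accepts algebraic data, but notes that it is not known to terminate. Three later lines of work are closest to ours.

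\begin{enumerate}
\item \textbf{Grid-free methods.} Hong, K\"oppe and Zhou \cite{HKZ5} and Hildebrand, K\"oppe and Zhou \cite{HKZ7} study the partial translations and reflections, or \emph{moves}, that every perturbation must respect. The paper \cite{HKZ7} describes all effective perturbations, provided that $\pi$ is continuous on one side of the origin and a certain closure of the moves is finitely presented. The latter hypothesis is proved there for rational breakpoints and observed in irrational examples.
\item \textbf{Facets.} K\"oppe and Zhou \cite{KZ} show that extreme functions and facets coincide among all continuous piecewise linear functions. Weak facets coincide with them in any family in which piecewise linear perturbations suffice to certify non-extremality. They ask whether such perturbations always suffice \cite[Open question 5.6]{KZ}.
\item \textbf{Microperiodic perturbations.} The same authors \cite{KZ6} construct a non-extreme function with irrational breakpoints, discontinuous on both sides of the origin, that has no nonzero piecewise continuous effective perturbation. They ask which class of perturbations suffices in general \cite[Question 1.3]{KZ6}.
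\end{enumerate}

\subsection{Main results}
For an irrational number $\alpha$ and $L\in\N$, write
\[
\Lambda=\Z+\alpha\Z,\qquad \Lambda_L=\{\,a+b\alpha\mid a,b\in\Z,\ |b|\le L\,\}.
\]
Every finite subset of $\Q+\Q\alpha$ lies in some $\frac1q\Lambda_H$. The set $\frac1q\Lambda_L$ has $q(2L+1)$ points modulo $\Z$, and it will take the place of the finite group. For $q,H\in\N$, we define an explicit integer $R=R(\alpha,q,H)$ in \eqref{eq:constants} below.

\begin{theorem}\label{thm:main}
Let $\alpha$ be irrational, and let $\pi$ be a continuous piecewise linear minimal function for $R_f(\R,\Z)$ such that $f$ and all breakpoints lie in $\frac1q\Lambda_H$. The following are equivalent:
\begin{enumerate}[\rm(1)]
\item $\pi$ is a facet,
\item $\pi$ is a weak facet,
\item $\pi$ is extreme,
\item no nonzero effective perturbation of $\pi$ is continuous and piecewise linear with breakpoints in $\frac1q\Lambda_R$.
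\end{enumerate}
\end{theorem}

The equivalence of (1) and (3) is due to \cite{KZ}; the essential new implication is $(4)\Rightarrow(3)$. As in Theorem~\ref{thm:bhk}, condition (4) says that a finite homogeneous linear system has only the trivial solution. No Diophantine condition on $\alpha$ and no hypothesis on the moves is required. For discontinuous functions we prove the following. A \emph{gap} of a discrete subset of $\R$ is a component of its complement.

\begin{theorem}\label{thm:disc}
Let $\alpha$ be irrational, and let $\pi$ be a piecewise linear minimal function that is not extreme, with $f$ and all breakpoints in $\frac1q\Lambda_H$.
\begin{enumerate}[\rm(i)]
\item If $\pi$ is continuous on at least one side of $0$, then it has a nonzero piecewise linear effective perturbation with breakpoints in $\frac1q\Lambda_R$.
\item If $\alpha$ is badly approximable, then, with no continuity assumption, $\pi$ has either a perturbation as in \textup{(i)} or an effective perturbation of the form
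\[
\phi_Y(x)=\begin{cases}
1&\text{if }x\in Y\text{ and }qx\in\frac13+\Lambda,\\
-1&\text{if }x\in Y\text{ and }qx\in-\frac13+\Lambda,\\
0&\text{otherwise,}\end{cases}
\]
where $Y$ is a nonempty $\Z$-periodic union of gaps of $\frac1q\Lambda_R$.
\end{enumerate}
\end{theorem}

Part (i) answers the question of \cite{KZ} in rank two. Quadratic irrationals are badly approximable, so part (ii) answers the question of \cite{KZ6} over every real quadratic field. It also leads to an algorithm.

\begin{theorem}\label{thm:alg}
The following problem can be solved in time polynomial in $q$, $H$, $d$ and the encoding size of the function values.
\begin{quote}
Given a nonsquare $d\in\N$ and a piecewise linear minimal function $\pi$, possibly discontinuous, with data in $\Q(\sqrt d)$ and with $f$ and all breakpoints in $\frac1q\Lambda_H$ for $\alpha=\sqrt d$, decide whether $\pi$ is extreme.
\end{quote}
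\end{theorem}

This running time is pseudo-polynomial, as is the one in \cite[Theorem 7.1]{BHK}.

\subsection{Outline of the paper}
Section~\ref{sec:moves} translates the conditions on a perturbation into a finite system of moves. Such systems are known to split into families of finite orbits and minimal components \cite{GLP}, but this decomposition neither bounds the location of the components nor determines the invariant functions on them. In rank two, Boshernitzan \cite{Bos} proved that minimal interval exchanges are uniquely ergodic and gave a test for minimality, and Boshernitzan and Kornfeld \cite{BK} proved that interval translation mappings are of finite type. These results are the model for our approach.

Section~\ref{sec:ext} studies finite extensions of the rotation by $\alpha$. Section~\ref{sec:structure} reduces an arbitrary system of moves of rank two to such an extension, with an explicit bound. Theorems~\ref{thm:main} and~\ref{thm:disc} are proved in Section~\ref{sec:grid}, and Theorem~\ref{thm:alg} in Section~\ref{sec:alg}.

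\section{Effective perturbations and moves}\label{sec:moves}

From now on we stretch the argument by the factor $q$. Thus $\pi$ is a piecewise linear minimal function of period $q$, with $f$ and all breakpoints in $\Lambda_H$, and ``periodic'' means $q$-periodic. Let $B\subseteq\Lambda_H$ consist of $q\Z$, $f+q\Z$, and the points near which $\pi$ is not affine. The symmetry condition gives $B=f-B$.

\subsection{Levels and gaps}
The \emph{level} of $a+b\alpha\in\Lambda$ is $b$. Fix a function $\nu\colon\N\to\N$ such that the longest gap of $\{\,a+b\alpha\mid a\in\Z,\ 0\le b\le\nu(L)\,\}$ is shorter than the shortest gap of $\Lambda_L$. It exists because $\alpha$ is irrational. Counting points modulo $1$ shows that $\nu(L)\ge2L+1$. By translation,
\begin{equation}\label{eq:nu}
\parbox{0.85\textwidth}{an open interval at least as long as some gap of $\Lambda_L$ contains a point of $\Lambda$ with level in any prescribed run of $\nu(L)+1$ consecutive integers.}
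\end{equation}
For $m\in\N$, put $K_0(m)=3m$ and $K_{s+1}(m)=2\nu(K_s(m))$. The constants of this paper are
\begin{equation}\label{eq:constants}
M=3\nu(2H),\qquad K=K_{2qM+2}(M),\qquad R=2\nu(K).
\end{equation}

Let $\|\cdot\|$ denote the distance to $\Z$. The number $\alpha$ is \emph{badly approximable} if there is $\kappa$ with $\|b\alpha\|\ge1/(\kappa b)$ for all $b\in\N$. In this case we always take $\nu(L)=\lceil4\kappa^2\rceil L$. To see that this is allowed, use Dirichlet's theorem to find coprime $p,r$ with $1\le r\le\nu(L)$ and $|r\alpha-p|<1/\nu(L)$. Then $r>4\kappa L$. For $0\le b<r$, the numbers $b\alpha-bp/r$ have a common sign and absolute value less than $1/r$. Modulo $1$, the points $b\alpha$ therefore leave gaps shorter than $2/r<1/(2\kappa L)$, whereas all gaps of $\Lambda_L$ have length at least $1/(2\kappa L)$. It also follows that all gaps of $\Lambda_L$ have length of order $1/L$.

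\subsection{Tight triples}
On the plane $\Sigma=\{\,(x,y,z)\mid x+y+z=f\,\}$ define
\[
S_\pi=\pi(x)+\pi(y)+\pi(z)-1,\qquad S_\phi=\phi(x)+\phi(y)+\phi(z).
\]
By symmetry, $S_\pi=\pi(x)+\pi(y)-\pi(x+y)\ge0$. A function $\phi$ is effective if and only if it is bounded and periodic, $\phi(0)=0$, and
\begin{equation}\label{eq:eff}
|S_\phi|\le C\,S_\pi\quad\text{on }\Sigma\text{, for some constant }C.
\end{equation}
Necessity is clear. Conversely, \eqref{eq:eff} at $(x,f-x,0)$ gives $\phi(x)+\phi(f-x)=0$. Hence $\pi\pm\epsilon\phi$ are symmetric and subadditive for small $\epsilon$, and bounded subadditive functions are nonnegative.

We write $\phi(x^\pm)$ for one-sided limits and put $\phi(x^0)=\phi(x)$. The symbols $x^+$ and $x^-$ are called \emph{germs}. The germ $x^+$ \emph{lies in} a set if that set contains $(x,x+h)$ for some $h>0$, and similarly for $x^-$.

\begin{definition}
A \emph{signed triple} is $(x^\sigma,y^\tau,z^\rho)$, where $(x,y,z)\in\Sigma$ and the signs $\sigma,\tau,\rho\in\{-,0,+\}$ are all zero or include both $+$ and $-$. It is \emph{tight} if $\pi(x^\sigma)+\pi(y^\tau)+\pi(z^\rho)=1$. A germ is \emph{anchored} if it occurs in a tight triple with no zero sign. Two germs are \emph{linked} if they occur in a tight triple whose remaining entry has sign zero.
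\end{definition}

We call a function \emph{regular} at $x^+$ if its oscillation on $(x,x+h)$ is $O(h\log(1/h))$ as $h\to0$, and similarly at $x^-$. Regularity implies that the one-sided limit exists. The next lemma is a quantitative form of \cite[Theorem 3.1]{KZ6}.

\begin{lemma}\label{lem:regular}
An effective perturbation $\phi$ is regular at every anchored germ. If it is regular at one of two linked germs, then it is regular at the other.
\end{lemma}

\begin{proof}
If $(x^+,y^-,z^0)$ is tight, then \eqref{eq:eff} gives $\phi(x+h)+\phi(y-h)+\phi(z)=O(h)$ for $h>0$. This proves the second statement.

For the first, consider a tight triple $(x^+,y^+,z^-)$; the other sign patterns follow by permuting coordinates and reversing directions. Put $\phi_1(h)=\phi(x+h)$, $\phi_2(h)=\phi(y+h)$ and $\phi_3(h)=\phi(z-h)$. By \eqref{eq:eff},
\[
\phi_1(\xi)+\phi_2(\eta)+\phi_3(\xi+\eta)=O(\xi+\eta)\qquad\text{for small }\xi,\eta>0.
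\]
Exchanging $\xi$ and $\eta$ and subtracting shows that $\phi_1-\phi_2$ has oscillation $O(h)$ on $(0,h)$. Adding instead, and comparing with the case of equal arguments, shows that $u=\phi_1+\phi_2$ satisfies $u(\xi)+u(\eta)-2u(\frac{\xi+\eta}2)=O(\xi+\eta)$. For $0<\xi<\xi'<h$, take $\eta=2\xi'-\xi\in(0,2h)$ to obtain
\[
u(\xi')-u(\xi)=\tfrac12\bigl(u(\eta)-u(\xi)\bigr)+O(h).
\]
So the oscillation $\omega(h)$ of $u$ on $(0,h)$ satisfies $\omega(h)/h\le\omega(2h)/(2h)+O(1)$. As $u$ is bounded, iteration gives $\omega(h)=O(h\log(1/h))$. The same bound follows for $\phi_1$, $\phi_2$, and $\phi_3(h)=-u(h/2)+O(h)$.
\end{proof}

The lines $x\in B$, $y\in B$, $z\in B$ divide $\Sigma$ into vertices, open edges and open polygons. This is the complex $\Delta\mathcal P$ of \cite{BHK} in symmetric coordinates. All coordinates of vertices lie in $B-B\subseteq\Lambda_{2H}$. Up to a permutation of coordinates, an edge is $\{\,(x,t-x,z)\mid x\in D\,\}$, where $z\in B$, $t=f-z$, and $D$ is an open interval. We call the edge \emph{tight} if $\pi(x)+\pi(t-x)+\pi(z^\rho)=1$ on $D$ for some sign $\rho$, and \emph{limit-tight} if this holds for some $\rho\ne0$. A polygon is \emph{tight} if $S_\pi$ vanishes on it. Consider the following conditions on a periodic function $\phi$.
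\begin{itemize}
\item[(V)] $\phi(0)=0$, and $\phi(x^\sigma)+\phi(y^\tau)+\phi(z^\rho)=0$ for every tight triple at a vertex.
\item[(E)] For every tight edge, $\phi(x)+\phi(t-x)$ is constant on $D$. If the edge is limit-tight, then $\phi$ is also continuous on $D$ and on $t-D$.
\item[(F)] For every tight polygon, $\phi$ is affine on its three coordinate projections, with a common slope.
\end{itemize}
The following facts are essentially known \cite{BHK1,DRLM,HKZ5,KZ6}. We include proofs in our notation.

\begin{lemma}\label{lem:vef}
\begin{enumerate}[\rm(i)]
\item Every effective perturbation satisfies \textup{(E)} and \textup{(F)}.
\item A periodic piecewise linear function is effective if and only if it satisfies \textup{(V)}, \textup{(E)} and \textup{(F)}.
\item If $\pi$ is continuous on one side of $0$, every effective perturbation is Lipschitz on each gap of $B$. If $\pi$ is continuous, every effective perturbation is Lipschitz on $\R$.
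\end{enumerate}
\end{lemma}

\begin{proof}
(i) Bounded functions that satisfy $g_1(x)+g_2(y)=g_3(x+y)$ on an open convex set are affine, with a common slope, on the respective projections of that set \cite[Theorem 4.3]{BHK}. This gives (F). For $\rho=0$, condition (E) is immediate from \eqref{eq:eff}. Let $\rho=+$, the case $\rho=-$ being symmetric. For $x\in D$ and $y=t-x$, all triples $(x^\sigma,y^-,z^+)$ and $(x^-,y^\tau,z^+)$ are tight. So the germs $x^\pm,y^\pm,z^+$ are anchored, and $\phi$ has limits there by Lemma~\ref{lem:regular}. By \eqref{eq:eff}, the sum of $\phi$ over each of these triples is zero. Hence $\phi$ is continuous at $x$ and $y$, and $\phi(x)+\phi(y)=-\phi(z^+)$.

(ii) Necessity of (V) follows from \eqref{eq:eff} by taking limits. Conversely, assume the three conditions. We claim that $\phi$ sums to zero over every tight triple. If the triple is located in a polygon or an edge, then that cell is tight, because a nonnegative affine function with a zero in the relative interior vanishes identically. By (F) or (E), the sum of $\phi$ is then constant along the cell, where for an edge we keep the sign $\rho$ fixed. Passing to a vertex of the cell and using (V) shows that the constant is zero.

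Now refine the subdivision of $\Sigma$ by adding the breakpoints of $\phi$ to $B$. On each new cell, $S_\pi$ and $S_\phi$ are affine, and their limits at a vertex of the cell are given by a signed triple. By the claim, the limit of $S_\phi$ vanishes whenever that of $S_\pi$ does. Up to periodicity there are finitely many such limits. So \eqref{eq:eff} holds for all of them with one constant $C$, and hence on all cells.

(iii) For small $h$ on the side of continuity, we have $\pi(h)=O(|h|)$. Since $\pi\pm\epsilon\phi$ are nonnegative and subadditive,
\[
\epsilon\,|\phi(x+h)-\phi(x)|\le\pi(h)+\bigl(\pi(x)+\pi(h)-\pi(x+h)\bigr).
\]
The right side is $O(|h|)$, uniformly for $x$ and $x+h$ in the same gap of $B$. If $\pi$ is continuous, this holds for all $x$.
\end{proof}

\subsection{Moves}
A \emph{move} is a map $\gamma(x)=\chi x+t$, with $\chi=\pm1$, from an open interval $D\subseteq(0,q)$ into $(0,q)$. It has \emph{height at most} $M$ if $t$ and the endpoints of $D$ and $\gamma(D)$ lie in $\Lambda_M$. Let $\Omega$ be a finite set of moves. A function $\phi$ \emph{respects} $\Omega$ if $\phi\circ\gamma-\chi\phi$ is constant on the domain of each $\gamma\in\Omega$. A measurable function $g$ is \emph{invariant} if $g\circ\gamma=g$ almost everywhere on each domain. If a piecewise Lipschitz function respects $\Omega$, its derivative is invariant.

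The \emph{anchored intervals} are the projections of tight polygons and the intervals $D$ and $t-D$ of limit-tight edges. All germs that lie in them are anchored.

\begin{lemma}\label{lem:omega}
There is a finite set $\Omega$ of moves of height at most $M$ with the following properties. Every periodic function satisfying \textup{(E)} and \textup{(F)} respects $\Omega$. A periodic piecewise linear function satisfies \textup{(E)} and \textup{(F)} if and only if it respects $\Omega$ and is continuous on the anchored intervals.
\end{lemma}

\begin{proof}
The intervals in (E) and (F) avoid $B$, so we may reduce them modulo $q$ into $(0,q)$. Each tight edge contributes the move $x\mapsto t-x$ on $D$.

Let $\delta$ be the length of the shortest gap of $\Lambda_{2H}$. By \eqref{eq:nu}, the interval $(0,\delta)$ contains a point with level in $[0,\nu(2H)]$ and a point with level in $[-\nu(2H),0]$. Neither is an integer, so their levels have opposite signs and their ratio is irrational. Call the smaller point $t_1$ and the larger $t_1+t_2$. Each projection $U$ of a tight polygon has length at least $\delta$. It contributes the moves $x\mapsto x+t_i$ on $U\cap(U-t_i)$, for $i=1,2$. The polygon also contributes the translations between the initial segments of length $t_1$ of its three projections. All heights are at most $2H+2\nu(2H)\le M$.

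It only remains to derive (F) for a piecewise linear $\phi$ that respects $\Omega$ and is continuous on the anchored intervals. On a subinterval of $U$ of length $t_1+t_2$, the maps $x+t_1$ and $x-t_2$ combine to an irrational rotation, which is ergodic. Hence $\phi'$ is constant on this subinterval, and therefore on $U$. The remaining translations make the three constants equal.
\end{proof}

\section{Finite extensions of an irrational rotation}\label{sec:ext}

\subsection{Stabilization}
Our bounds come from the following counting lemma, which we apply twice. The number of iterations of $\nu$ in it depends only on the range of the count.

\begin{lemma}\label{lem:stab}
Let $m,W\in\N$, and let $n(y,\ell)\in\{0,\dots,W\}$ be defined for $y\in\R\setminus\Lambda$ and integers $\ell\ge2m$. Suppose that
\begin{enumerate}[\rm(i)]
\item $n(\cdot,\ell)$ is constant on each gap of $\Lambda_{\ell+m}$, and
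\item $n(y,\ell')\le n(y+\mu,\ell)$ whenever $\mu\in\Lambda$ has level in $[0,\ell'-\ell]$.
\end{enumerate}
Then there is $s\in\{1,\dots,W+1\}$ such that, for $\ell=K_s(m)-m-1$, the functions $n(\cdot,\ell)$ and $n(\cdot,\ell+1)$ are equal to the same constant.
\end{lemma}

\begin{proof}
Put $\ell_s=K_s(m)-m$ and $n_s=\min_y n(y,\ell_s)$. By (i), this minimum is attained throughout a gap $J$ of $\Lambda_{K_s(m)}$. Given $y$, property \eqref{eq:nu} provides $\mu$ with $y+\mu\in J$ and level in $[0,\nu(K_s(m))]$. Since $\ell_s+\nu(K_s(m))\le\ell_{s+1}-1$, condition (ii) gives
\[
n_{s+1}\le n(y,\ell_{s+1})\le n(y,\ell_{s+1}-1)\le n_s\qquad\text{for all }y.
\]
Two consecutive terms of the nonincreasing sequence $n_0,\dots,n_{W+1}$ must be equal.
\end{proof}

\subsection{Ergodic components}
Fix $Q,w\in\N$, and call an open interval \emph{good} if it avoids $\Lambda_Q$. An \emph{extension of height $Q$} is a map
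\[
T(y,i)=(y+\alpha,\,P_y(i))\qquad\text{on }(\R/\Z)\times\{1,\dots,w\},
\]
defined when $y,y+\alpha\notin\Lambda_Q$, where the permutation $P_y$ is constant on every interval $I$ such that $I$ and $I+\alpha$ are good. It preserves Lebesgue measure. A \emph{sheet} is a set $J\times\{i\}$, where $J$ is a gap of $\Lambda_Q$ modulo $1$.

Short intervals travel far under $T$ before they are cut. Precisely, let $N>2Q+1$, and let $I$ be a good interval with $|I|\le\|b\alpha\|$ for $0<b<N$. Then
\begin{equation}\label{eq:run}
\parbox{0.85\textwidth}{there is a run of $N-2Q-1$ consecutive integers $b$, including $0$, for which the intervals $I+b\alpha$ are good and pairwise disjoint modulo $1$.}
\end{equation}
Indeed, the integers $b'$ for which $I+b'\alpha$ meets $\Z$ are at least $N$ apart, and $I+b\alpha$ is good exactly when $b$ is at distance more than $Q$ from all of them. Disjointness follows from the bound on $|I|$. For $b$ in the run, $T^b$ maps $I\times\{i\}$ by a translation into a sheet.

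The next lemma is a form of Boshernitzan's theorem \cite{Bos}. We give a direct proof, which also locates the components.

\begin{lemma}\label{lem:erg}
Every measurable function that is $T$-invariant almost everywhere is constant almost everywhere on each sheet.
\end{lemma}

\begin{proof}
By passing to level sets, we may assume that the function takes values in $\{0,1\}$. Collect its values above $y$ in a vector $v(y)\in\{0,1\}^w$. Put
\[
\omega(h)=\sup_{|t|\le h}\int_0^1|v(y+t)-v(y)|_1\,dy,\qquad
V(I)=\int_I\int_I|v(y)-v(y')|_1\,dy\,dy'.
\]
Then $\omega(h)\to0$ as $h\to0$. Let $N'<N$ be consecutive denominators of convergents of $\alpha$, and let $h=\|N'\alpha\|$. The basic properties of convergents give $1/(2N)<h\le\|b\alpha\|$ for $0<b<N$.

Let $I$ be a good interval of length $h$. Along the run \eqref{eq:run}, each step permutes the coordinates of $v$ in the same way at all points of the interval, so $V(I+b\alpha)=V(I)$. By disjointness, $(N-2Q-1)V(I)\le2h\,\omega(h)$. For large $N$ we have $(N-2Q-1)h\ge\frac13$, and so $V(I)\le6h^2\omega(h)$. The mean $\theta$ over $I$ of any one coordinate of $v$ therefore satisfies
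\[
\min(\theta,1-\theta)\le2\theta(1-\theta)\le6\,\omega(h).
\]
As $I$ slides through a gap $J$ of $\Lambda_Q$, the mean $\theta$ varies continuously. Once $6\,\omega(h)<\frac12$, it thus stays near $0$ or stays near $1$. Tiling $J$ by such intervals, up to a remainder shorter than $h$, shows that the mean over $J$ is within $6\,\omega(h)+h/|J|$ of $0$ or $1$. Now let $N\to\infty$.
\end{proof}

Consequently the sheets fall into finitely many invariant classes, on each of which $T$ is ergodic.

\subsection{Rigidity}
If $\pi$ is discontinuous on both sides of the origin, its perturbations need not be measurable. We show that regularity at a single germ is enough to control them.

\begin{lemma}\label{lem:rigid}
Let $\alpha$ be badly approximable. Let $\Phi$ be a real function on the union of the sheets such that $\Phi\circ T-\Phi$ is constant on $I\times\{i\}$ whenever $I$ and $I+\alpha$ are good. If $\Phi$ is regular at a germ that lies in a sheet, then $\Phi$ is affine on that sheet.
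\end{lemma}

\begin{proof}
Let $\Y$ be the ergodic component that contains the sheet. In this proof, ``interval'' and ``gap'' refer to open subintervals of sheets of $\Y$. Constants may depend on $T$ and $\Phi$.

\step{Step 1. Hitting times.} We claim that there is $A$ such that, for every interval $Z$, any $\lceil A/|Z|\rceil$ consecutive points of an orbit in $\Y$ above $\R\setminus\Lambda$ include a point of $Z$.

The interval $Z$ contains a gap $Z'$ of $\Lambda_m$ for some $m\ge Q$ with $m=O(1/|Z|)$. Let $X_\ell$ be the set of points $(y,i)\in\Y$ with $y\notin\Lambda$ and $T^b(y,i)\notin Z'$ for $0\le b\le\ell$. The number $n(y,\ell)$ of points of $X_\ell$ above $y$ satisfies the hypotheses of Lemma~\ref{lem:stab} with $W=w$. Since $\nu$ is linear and $w$ is fixed, we obtain $\ell=O(m)$ such that $n(\cdot,\ell)=n(\cdot,\ell+1)$ is constant. Then $X_\ell=X_{\ell+1}$, so $T(X_\ell)\subseteq X_\ell$. As $X_\ell$ misses $Z'$, ergodicity makes it a null set. Hence the constant is zero, which proves the claim.

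\step{Step 2. Transport.} There is $A_1$ with the following property. If $I$ and $Z$ are intervals with $|I|\le|Z|/A_1$, then some $T^b$ with $|b|=O(1/|Z|)$ translates $I$ into $Z$ and preserves the increments of $\Phi$ on $I$.

To see this, apply \eqref{eq:run} with $N=\lfloor1/(\kappa|I|)\rfloor$. If $A_1\ge3$ is large enough, the run contains $\lceil3A/|Z|\rceil$ consecutive integers including $0$. By Step~1, for one of them $T^b(I)$ meets the middle third of $Z$, and so lies in $Z$. Each application of $T^{\pm1}$ along the run changes $\Phi$ by a constant.

\step{Step 3. Continuity.} Take for $Z$ the one-sided neighborhood of length $A_1h$ of the regular germ. By Step~2, the oscillation of $\Phi$ on every interval of length $h$ is $O(h\log(1/h))$. In particular, $\Phi$ extends continuously to the closure of each sheet of $\Y$.

\step{Step 4. Contraction of slopes.} We finish with Doeblin's argument from the theory of Markov chains. The \emph{mean slope} of an interval is the increment of $\Phi$ across it, divided by its length. For $L\ge Q$, let $\mathcal C_L$ be the convex hull of the mean slopes of the gaps of $\Lambda_L$. These gaps have length of order $1/L$, so Step~3 gives $|\mathcal C_L|=O(\log L)$ as $L\to\infty$.

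Choose one gap $I$ of $\Lambda_{L'}$, where $L'$ is a fixed multiple of $L$, large enough that $|I|\le|Z|/A_1$ for all gaps $Z$ of $\Lambda_L$. Let $c$ be its mean slope. By Step~2, there are $A_2\in\N$ and $\epsilon\in(0,1)$, independent of $L$, such that each $Z$ contains an interval of mean slope $c$, of length at least $\epsilon|Z|$, with endpoints in $\Lambda_{A_2L}$. This interval and the rest of $Z$ are composed of gaps of $\Lambda_{A_2L}$. So the mean slope of $Z$ lies in $\epsilon c+(1-\epsilon)\mathcal C_{A_2L}$. It follows that
\[
|\mathcal C_L|\le(1-\epsilon)|\mathcal C_{A_2L}|\le\dots\le(1-\epsilon)^j\,|\mathcal C_{A_2^jL}|\longrightarrow0\qquad(j\to\infty).
\]
Thus, for every $L\ge Q$, all gaps of $\Lambda_L$ have the same mean slope. By continuity, $\Phi$ is affine on each sheet of $\Y$.
\end{proof}

\section{The structure of systems of moves of rank two}\label{sec:structure}

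The domains of the moves may overlap in any way, so the orbits of $\Omega$ branch. We show that, unless there is an interval of finite orbits, every orbit stays within a bounded distance of an extension of the rotation.

\begin{proposition}\label{prop:structure}
Let $\Omega$ be a finite set of moves of height at most $M$, and let $K=K_{2qM+2}(M)$. One of the following holds.
\begin{enumerate}[\rm(a)]
\item There are a gap $J\subseteq(0,q)$ of $\Lambda_K$ and finitely many maps $\gamma_i(x)=\chi_ix+t_i$, with $\chi_i=\pm1$ and $t_i\in\Lambda_K$, including the identity, that take $J$ to pairwise disjoint intervals in $(0,q)\setminus\Lambda_M$. For every $\psi\colon J\to\R$, the function that equals $\chi_i\psi(x)$ at $\gamma_i(x)$, and $0$ elsewhere, respects $\Omega$.
\item Every measurable invariant function is constant almost everywhere on each gap of $\Lambda_K$ in $(0,q)$. If $\alpha$ is badly approximable, then moreover every function that respects $\Omega$ and is regular at a germ lying in such a gap is affine on that gap.
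\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1. Remove the reflections.} Let $X=(-q,q)$. Replace each move $\chi x+t$ on $D$ by the translations $x+\chi t$ on $D$ and $x-\chi t$ on $-D$, together with their inverses. The new system is symmetric under $x\mapsto-x$. A function $g$ is invariant if and only if its even extension to $X$ is invariant. A function $\phi$ respects $\Omega$ if and only if each translation changes its odd extension by a constant. We work with these extensions.

For $y\in\R$, let $\Gamma_y$ be the graph on $\{\,\lambda\in\Lambda\mid y+\lambda\in X\,\}$ in which $\lambda$ and $\lambda'$ are adjacent if one of the translations takes $y+\lambda$ to $y+\lambda'$. Each level contains at most $2q$ vertices, and the levels of adjacent vertices differ by at most $M$. For $\mu\in\Lambda$, the map $\lambda\mapsto\lambda+\mu$ identifies $\Gamma_{y+\mu}$ with $\Gamma_y$. Let $\Gamma_y[i,j]$ be the subgraph induced on the levels $i,\dots,j$. It can change with $y$ only when some $y+\lambda$ passes an endpoint of $X$ or of a domain. Hence
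\begin{equation}\label{eq:const}
\text{for }|i|,|j|\le\ell,\text{ the graph }\Gamma_y[i,j]\text{ is the same for all }y\text{ in a gap of }\Lambda_{\ell+M}.
\end{equation}

\step{Step 2. Count crossing components.} Let $j-i\ge2M$. A component of $\Gamma_y[i,j]$ is \emph{crossing} if it contains a vertex of level less than $i+M$ and a vertex of level greater than $j-M$. There are at most $2qM$ crossing components.

Any path in $\Gamma_y$ from a level less than $i+M$ to a level greater than $j-M$ meets a crossing component of $\Gamma_y[i,j]$. Indeed, take its first vertex of level greater than $j-M$, and the last earlier vertex of level less than $i+M$. The subpath between them lies in $\Gamma_y[i,j]$. Therefore, if $[i,j]\subseteq[i',j']$, every crossing component of $\Gamma_y[i',j']$ contains one of $\Gamma_y[i,j]$. So the number of crossing components cannot increase when the range of levels grows. If it stays the same, inclusion is a bijection between the two sets of crossing components.

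Let $n(y,\ell)$ be the number of crossing components of $\Gamma_y[0,\ell]$. By the above and \eqref{eq:const}, Lemma~\ref{lem:stab} applies with $m=M$ and $W=2qM$. It yields $\ell$ and $w$ such that
\[
n(y,\ell)=n(y,\ell+1)=w\qquad\text{for all }y\notin\Lambda.
\]
Moreover, $Q=\ell+1+M$ equals $K_s(M)$ for some $s\le2qM+1$, so that $K\ge2\nu(Q)\ge2Q$.

\step{Step 3. Build an extension.} Suppose $w>0$. For each gap of $\Lambda_Q$ in $(0,1)$, number the crossing components of $\Gamma_y[0,\ell]$ from $1$ to $w$, and choose a vertex $\lambda_i$ in the $i$-th one. Put $\iota(y,i)=y+\lambda_i\in X$. Transport these choices to all gaps by integer translations, so that $\iota(y,i)$ depends only on $y$ modulo $1$.

Let $I$ and $I+\alpha$ avoid $\Lambda_Q$, and let $y\in I$. By Step~2, each crossing component of $\Gamma_y[0,\ell+1]$ contains exactly one crossing component of $\Gamma_y[0,\ell]$ and exactly one of $\Gamma_y[1,\ell+1]\cong\Gamma_{y+\alpha}[0,\ell]$. This matching defines a permutation $P_y$, which is constant on $I$ by \eqref{eq:const}. We obtain an extension $T$ of height $Q$.

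The points $\iota(y,i)$ and $\iota(T(y,i))$ are joined by a sequence of translations that is the same for all $y\in I$. Hence $g\circ\iota$ is $T$-invariant if $g$ is invariant, and $\Phi=\phi\circ\iota$ has constant differences $\Phi\circ T-\Phi$ on $I\times\{i\}$ if $\phi$ respects $\Omega$.

\step{Step 4. Attach the points to the extension.} Let $J_0\subseteq(0,q)$ be a gap of $\Lambda_Q$. The component $A$ of the vertex $0$ in $\Gamma_x[-\ell,\ell]$ is the same for all $x\in J_0$. Suppose that, for every $J_0$, this component contains a vertex whose level exceeds $\ell-M$ in absolute value. By Step~2, it then meets a crossing component of $\Gamma_x[0,\ell]$ or of $\Gamma_x[-\ell,0]\cong\Gamma_{x-\ell\alpha}[0,\ell]$. In particular, $w>0$.

Let $J\subseteq J_0$ be a gap of $\Lambda_K$. Since $K\ge2Q$, both $J$ and $J-\ell\alpha$ avoid $\Lambda_Q$. So there are $b\in\{0,\ell\}$, an index $i$, and one sequence of translations that takes every $x\in J$ to $\iota(x-b\alpha,i)$. On $J$ we thus have
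\[
g(x)=(g\circ\iota)(x-b\alpha,i)\quad\text{a.e.},\qquad \phi(x)=\Phi(x-b\alpha,i)+\text{const}.
\]
As $(J-b\alpha)\times\{i\}$ lies in one sheet, Lemmas~\ref{lem:erg} and~\ref{lem:rigid} give (b).

\step{Step 5. Finite orbits.} Otherwise, $A\subseteq\Lambda_{\ell-M}$ for some $J_0$. Then $A$ is a component of the whole graph $\Gamma_x$, so $x+A$ and $-(x+A)$ are finite orbits for every $x\in J_0$. Let $x,x'\in J_0$. If $x+A$ meets $x'+A$, the two orbits are equal, and comparing their largest elements gives $x=x'$. If $x+A$ meets $-(x'+A)$, the same argument gives $\frac12(x+x')=x_0$, where $x_0=-\frac12(\max A+\min A)$.

By \eqref{eq:nu}, the interval $J_0$ contains a point of $\Lambda_K$, and hence a gap $J$ of $\Lambda_K$ with $x_0\notin J$. The intervals $\pm(J+\lambda)$, for $\lambda\in A$, are then pairwise disjoint. They avoid $\Lambda_M$, since $J$ avoids $\Lambda_{\ell+M}$. Given $\psi$, put $\phi(\pm(x+\lambda))=\pm\psi(x)$ for $x\in J$ and $\lambda\in A$, and $\phi=0$ elsewhere. This function is odd and constant on orbits. Thus (a) holds with the maps $x\mapsto|x+\lambda|$.
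\end{proof}

\begin{remark}
Proposition~\ref{prop:structure} has no analogue in rank three. Veech \cite{Veech} constructed two-point extensions of a rotation, with data in $\Z+\alpha\Z+\beta\Z$, that are minimal but not ergodic for Lebesgue measure. They have no finite orbits, and they have invariant functions that are not step functions.
\end{remark}

\section{Restriction to a finite grid}\label{sec:grid}

\subsection{Microperiodic perturbations}
We first give a condition under which $\phi_Y$ is effective. Perturbations of this shape were introduced in \cite{KZ6}.

\begin{definition}
A nonempty periodic union $Y$ of gaps of $\Lambda_K$ is \emph{free} if no anchored germ lies in $Y$ and, of any two linked germs, either both or neither lie in $Y$.
\end{definition}

\begin{lemma}\label{lem:free}
If $Y$ is free, then $\phi_Y=\mathbf 1_Y\cdot(\mathbf 1_{\frac13+\Lambda}-\mathbf 1_{-\frac13+\Lambda})$ is a nonzero effective perturbation.
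\end{lemma}

\begin{proof}
The function $\phi=\phi_Y$ is nonzero, bounded and periodic, and it vanishes on $\Lambda$. By periodicity and compactness, it suffices to prove \eqref{eq:eff} near each point $(x,y,z)\in\Sigma$. Divide the nearby points into classes according to the signs of their displacement from $(x,y,z)$. Each class corresponds to a signed triple. If the triple is not tight, then $S_\pi$ is bounded away from zero on the class near $(x,y,z)$. If it is tight, we show that $S_\phi$ vanishes there.

If no sign is zero, the three germs are anchored, so all three terms of $S_\phi$ vanish.

Next consider a tight triple $(x^+,y^-,z^0)$ and small $h>0$. If $z\in\Lambda$, then $\phi(z)=0$ and $x+y\in\Lambda$. As the two germs are linked, $x+h\in Y$ if and only if $y-h\in Y$. Hence $\phi(x+h)=-\phi(y-h)$. If $z\notin\Lambda$, then $\pi$ is continuous at $z$, so $(x^+,y^-,z^+)$ is tight too. Then $x+h$, $y-h$ and $z$ all lie outside the open set $Y$.

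Finally, let all signs be zero. If $x,y,z\in\Lambda$, all terms vanish. Otherwise two coordinates, say $x$ and $y$, lie outside $\Lambda$. Then $(x^+,y^-,z^0)$ is tight and $\mathbf 1_Y$ is constant near $x$ and near $y$. So the previous argument applies with $h=0$.
\end{proof}

\subsection{Proofs of the grid theorems}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Apply Proposition~\ref{prop:structure} to the set $\Omega$ from Lemma~\ref{lem:omega}.

In case (a), use \eqref{eq:nu} to pick a point of $\Lambda_{\nu(K)}$ in $J$. Let $\psi$ be the hat function that peaks at this point and vanishes at the ends of $J$. Extend it as in (a), and then periodically. The result is a nonzero continuous piecewise linear function with breakpoints in $\Lambda_{\nu(K)+K}\subseteq\Lambda_R$. It satisfies (E) and (F) by Lemma~\ref{lem:omega}. It satisfies (V) because it vanishes on $\Lambda_M$, which contains all coordinates of vertices. By Lemma~\ref{lem:vef}\,(ii), it is effective.

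In case (b), let $\phi\ne0$ be an effective perturbation. It respects $\Omega$ by Lemmas~\ref{lem:vef}\,(i) and~\ref{lem:omega}. Under the hypothesis of part (i), $\phi$ is Lipschitz on the gaps of $B$, and $\phi'$ is invariant. Hence $\phi$ is affine on every gap of $\Lambda_K$.

Under the hypothesis of part (ii), let $Y$ be the union of the gaps of $\Lambda_K$ on which $\phi$ is not affine. If $Y$ is empty, then $\phi$ is piecewise linear with breakpoints in $\Lambda_K$. Suppose it is not. By (b), the germs that lie in $Y$ are exactly those at which $\phi$ is not regular. So $Y$ is free by Lemma~\ref{lem:regular}, and Lemma~\ref{lem:free} applies. Removing the points of $\Lambda_R$ from $Y$ does not change $\phi_Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $(3)\Rightarrow(4)$. The converse follows from Theorem~\ref{thm:disc}\,(i), because all effective perturbations are continuous by Lemma~\ref{lem:vef}\,(iii). Finally, K\"oppe and Zhou \cite[Theorem 5.2]{KZ} prove that facets, weak facets and extreme functions coincide in any family of continuous piecewise linear functions in which every non-extreme minimal function has a nonzero piecewise linear effective perturbation. We have just verified this hypothesis.
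\end{proof}

\begin{remark}
By the proof of Lemma~\ref{lem:vef}\,(ii), the piecewise linear effective perturbations with breakpoints in $\Lambda_R$ are the solutions of an explicit finite linear system. If $\alpha$ is algebraic, then $\nu$ and $R$ can be computed. So, for functions with algebraic data that are continuous on one side of the origin, extremality is decidable in rank two whatever the degree of $\alpha$.
\end{remark}

\section{Algorithm for real quadratic fields}\label{sec:alg}

Let $\alpha=\sqrt d$. From $|b^2d-a^2|\ge1$ we get $\|b\alpha\|\ge1/(2b\sqrt d+\frac12)$, so we may take $\kappa=3\sqrt d$. Then
\[
\nu(L)=36dL,\qquad M=216\,dH,\qquad R=3M\,(72d)^{2qM+3}.
\]
Below, ``polynomial'' means polynomial in $q$, $H$, $d$ and the encoding size of the function values. The grid $\Lambda_R$ is too large to write down, but $\log R$ is polynomial. We transfer the problem to an interval of integers, where it can be solved in compressed form.

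\subsection{Orbits of pairings}
A \emph{pairing} on $\{1,\dots,N\}$ is a bijection $j\mapsto\pm j+t$ between two of its subintervals. We use the orbit counting algorithm of Agol, Hass and Thurston, with indicator functions of intervals as weights.

\begin{theorem}[{\cite[Theorems 12 and 16]{AHT}}]\label{thm:aht}
The number of orbits of $k$ pairings on $\{1,\dots,N\}$ can be computed in time polynomial in $k$ and $\log N$. Given also $m$ subintervals, one can list the orbits, each with its number of elements in every subinterval, in time polynomial in $k$, $m$, $\log N$ and the number of orbits.
\end{theorem}

\subsection{The extremality test}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The set $B$ has at most $q(2H+1)$ points per period. So the tight triples at vertices, the anchored intervals and the set $\Omega$ can be listed in polynomial time, up to periodicity. Let $e$ be the number of equations in (V), plus twice the number of anchored intervals, plus $2q(2M+1)+1$.

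\step{Step 1. Pass to the integers.} Let $p/r$ be the first convergent of $\alpha$ with $r\ge2(e+q)R^2+2M+2$. Consecutive denominators have ratio at most $\kappa$, so $\log r$ is polynomial, and $p/r$ can be computed in polynomial time. Let $G$ be the set of points of $\Lambda$ with level in $(-r/2,r/2]$, and put $L=\lceil r/2\rceil-1-M$. Then $L\ge(e+q)R^2$ and $\Lambda_{L+M}\subseteq G$. At most $q(2M+1)$ points of $G\cap(0,q)$ lie outside $\Lambda_L$; we call them \emph{excluded}.

Consider the homomorphism $\Lambda\to\Z$ that takes $x=a+b\alpha$ to $\hat x=ar+bp$. Since $p$ and $r$ are coprime, it restricts to a bijection $G\to\Z$, whose inverse is computable by modular arithmetic. This bijection preserves order, because $|r\alpha-p|<1/r$ gives $|r(x-x')-(\hat x-\hat x')|<1$ for $x,x'\in G$. So the gaps of $G$ in $(0,q)$ correspond to the $N=qr$ unit intervals of $[0,N]$.

\step{Step 2. Encode the perturbations.} Let $\phi$ be piecewise linear on $[0,q]$, with breakpoints in $G$ and $\phi(0)=0$. It is given by three blocks of $N$ numbers: its slopes, its right jumps $\phi(x^+)-\phi(x)$, and its left jumps $\phi(x)-\phi(x^-)$. Its breakpoints lie in $\Lambda_L$ if and only if, at each excluded point, both jumps vanish and the adjacent slopes agree.

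Such a function respects a move $\gamma(x)=\chi x+t$ on $D$ if and only if its slopes and jumps agree at places that correspond under $\gamma$; a reflection exchanges left and right jumps. We claim that this is equivalent to the same condition for the map $\hat\gamma(j)=\chi j+\hat t$, on the interval between the images of the endpoints of $D$. Indeed, let $F$ be the set of $x\in D$ with $x\in\Lambda_L$ or $\gamma(x)\in\Lambda_L$. Both $F$ and $\gamma(F)$ lie in $\Lambda_{L+M}\subseteq G$, and $\widehat{\gamma(x)}=\hat\gamma(\hat x)$. So $\gamma$ and $\hat\gamma$ match the points of $F$, and the components of $D\setminus F$, in the same way. Since $\phi$ and $\phi\circ\gamma$ are affine on these components, the claim follows.

Each move thus gives three pairings on the $3N$ coordinates. We add a pairing of the two slopes adjacent to each excluded point. For each anchored interval and each of the two blocks of jumps, we add a pairing $j\mapsto j+1$ that makes the jumps inside the interval equal. By Lemmas~\ref{lem:vef}\,(ii) and~\ref{lem:omega}, the piecewise linear effective perturbations with breakpoints in $\Lambda_L$ are now exactly the vectors that are constant on orbits and satisfy at most $e$ homogeneous linear equations. These express (V), the condition $\phi(q)=0$, and the vanishing of the jumps at excluded points and inside anchored intervals.

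\step{Step 3. Count the orbits.} Use Theorem~\ref{thm:aht}. If there are more than $e$ orbits, the equations have a nonzero solution, and we report that $\pi$ is not extreme.

Otherwise, case (a) of Proposition~\ref{prop:structure} cannot hold. For in that case $J$ would contain more than $e$ points of $\Lambda_{L-K}$, by \eqref{eq:nu} and the bound on $L$. The hat functions peaking at these points would give more than $e$ linearly independent effective perturbations with breakpoints in $\Lambda_L$, as in the proof of Theorem~\ref{thm:disc}. So case (b) holds.

\step{Step 4. Solve the linear system.} No orbit mixes slopes and jumps. By Step~2, the indicator vector of an orbit $O$ of slopes defines an invariant step function. By (b), it is almost everywhere the indicator function of a union $Y_O$ of gaps of $\Lambda_K$. For $x\in\Lambda_M\cap[0,q]$, the measure of $Y_O\cap(0,x)$ is a sum of at most $3qK$ elements of $\Lambda_{2K}$. It therefore lies in $\Lambda_{6qK^2}\subseteq G$. Its image in $\Z$ is the number of elements of $O$ among the first $\hat x$ slopes. Theorem~\ref{thm:aht} supplies this number, and we recover the measure by inverting the bijection of Step~1.

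In the value $\phi(x^\sigma)$, the coefficient of an orbit of slopes is such a measure, and the coefficient of an orbit of jumps is a sum of counts supplied by Theorem~\ref{thm:aht}. So we can write down the equations, as a system of polynomial size over $\Q(\sqrt d)$ with one unknown per orbit. If it has a nonzero solution, we report that $\pi$ is not extreme.

\step{Step 5. Look for a free set.} A free set is invariant under $\Omega$, because each move either matches linked germs or has its domain and range in anchored intervals. By Step~2, it is therefore a union of sets $Y_O$, extended periodically.

Conversely, a nonempty union of sets $Y_O$ is free as soon as it misses the anchored intervals and satisfies the two conditions of the definition for the tight triples at vertices. Indeed, a tight triple in a polygon involves only germs in anchored intervals. On an edge, a tight triple with $\rho=0$ is covered by invariance. One with $\rho\ne0$ involves only germs in anchored intervals and the germ $z^\rho$, which is anchored by a triple at an endpoint of the edge.

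Theorem~\ref{thm:aht} tells us which sets $Y_O$ meet each anchored interval, and which one contains each germ at a point of $\Lambda_M$. Form a graph on the sets $Y_O$ by joining two of them if they contain germs linked at a vertex. Mark those that meet an anchored interval or contain a germ anchored at a vertex. A free set exists if and only if some component of this graph has no marked member. In that case $\pi$ is not extreme, by Lemma~\ref{lem:free}.

In the remaining case there is no free set and no nonzero piecewise linear effective perturbation with breakpoints in $\Lambda_R\subseteq\Lambda_L$. By the proof of Theorem~\ref{thm:disc}\,(ii), $\pi$ is extreme. Every step takes polynomial time.
\end{proof}

Our arguments leave two questions about rank two unanswered.

\begin{openquestion}
For a fixed real quadratic field, can extremality be decided in time polynomial in the binary encoding size of $\pi$?
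\end{openquestion}

\begin{openquestion}
Does Theorem~\ref{thm:disc}\,\textup{(ii)} hold when $\alpha$ is not badly approximable?
\end{openquestion}

\end{document}
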